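\documentclass[11pt,a4paper]{article}

\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\proofbox}{\hspace{\fill}{$\Box$}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newenvironment{proof}{\par\noindent Proof.}{\proofbox\par\medskip}

\begin{document}

\title{\bf A Short Proof that the Steklov Trajectory Reaches\\
the Global Minimizer of a Quartic Polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\sf Ar{\i}kan, Burachik and Kaya proved that their trajectory method, which
is based on Steklov regularization, is well-defined for quartic polynomials
and ends at the global minimizer. We give a half-page proof of this theorem
that needs no auxiliary lemma and no existence or uniqueness theorem for
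differential equations. On a half-line, the stationarity condition takes the
form $h(x)=-t^2$, where $h$ is an increasing bijection onto the real line.
Inverting $h$ gives the whole trajectory, and every point of it is the global
minimizer of the corresponding regularized function. We also prove the
convexification theorem of the same authors in a few lines.}
\end{abstract}

\begin{verse}
{\em Key words}\/: {\sf Global optimization, Steklov regularization,
trajectory methods, quartic polynomials.}
\end{verse}

\section{Introduction}

Averaging a function $f$ over a moving window $[x-t,x+t]$ produces its Steklov
function $\mu(x,t)$. A narrow window changes $f$ very little, while a wide one
can merge all the wells of $f$ into one. Ar{\i}kan, Burachik and
Kaya~\cite{ABK} built a global optimization method on this observation. It
starts at the minimizer of a convex $\mu(\cdot,t_0)$ and tracks that point, by
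means of an ordinary differential equation (ODE), as the window shrinks to
zero.

Their main result \cite[Theorem~3]{ABK} is that the method is well-defined and
returns the global minimizer when $f(x)=x^4+a_2x^2+a_1x+a_0$, with $a_2<0$ and
$a_1\neq0$. The proof rests on eight lemmas
\cite[Lemmas~3--6 and 8--11]{ABK}. A local solution of the ODE is obtained
from the Picard--Lindel\"of theorem and extended to a maximal interval. The
points where it could break down are computed, and are then excluded by a study
of its sign. Finally, the endpoint is identified by comparing the curvatures of
$f$ at its two local minimizers.

In the present paper, we prove the theorem directly -- see Theorem~\ref{main}.
The equation $\mu_x(x,t)=0$ is cubic in $x$ but linear in $t^2$: it reads
$h(x)=-t^2$, where $h(x)=f'(x)/(4x)$. On the half-line $a_1x<0$ the function
$h$ has a smooth inverse, defined on all of $\dR$, and the trajectory is
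$h^{-1}(-t^2)$. There is then no local solution to extend and no singular point
to locate. The curvature comparison is not needed either, because reflection
in the origin shows that a global minimizer lies on the same half-line. For
completeness, we also give a short proof of the other principal result
of~\cite{ABK}, on convexification -- see Theorem~\ref{convexity}. The two
proofs are independent.

An earlier trajectory method, due to Zhu, Zhao and Liu~\cite{ZZL}, uses a
quadratic regularization and can miss the global minimizer of a
quartic~\cite{ABK15}. Burachik and Kaya~\cite{BK} extended the Steklov method
to multivariate quartics and showed that it can fail in two variables.
Wang~\cite{Wang} revisited the univariate quartic case as part of a theory of
convexification by the heat equation, using the fingerprint curves of Yuille
and Poggio. (We describe \cite{Wang} from memory and could not consult its
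text, so our detailed comparison is with~\cite{ABK}.)

The individual devices we use are known. The reflection argument appears in
the work of Xia, Sheu, Fang and Xing on double well
potentials~\cite[Lemma~4]{XSFX}, where it leads to a characterization of global
minimizers~\cite[Theorem~3]{XSFX}. Solving an equilibrium equation for its
parameter is a standard way to draw a bifurcation diagram -- see, for example,
\cite[Chapter~3]{Strogatz}. The constancy of $\mu_x$ along solutions of the ODE
is the principle behind continuation methods~\cite{AG}, and is also used
in~\cite[Lemma~9]{ABK}. Our contribution is to observe that these three devices
suffice for the whole theorem. No result from the cited works is assumed in the
proofs.

Section~2 defines the Steklov function and treats convexification. Section~3
recalls the trajectory method. Section~4 contains the proof of the main
theorem, and Section~5 concludes.

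\section{Steklov Regularization}

\begin{definition} \rm
For a continuous $f:\dR\to\dR$, the {\em Steklov function} of $f$ is
\begin{equation} \label{steklov}
\mu(x,t):=\frac{1}{2t}\int_{-t}^{t}f(x+s)\,ds\,,\qquad x\in\dR,\ \ t>0\,.
\end{equation}
\end{definition}

Subscripts on $\mu$ denote partial derivatives. The next result is
\cite[Theorem~1]{ABK}, without the hypothesis made there on the sign of $f'$.

\begin{theorem}[Convexification] \label{convexity}
Let $f:\dR\to\dR$ be continuously differentiable and let $a<b$. Assume that
$f'$ increases strictly on each of $(-\infty,a]$ and $[b,\infty)$, and that
$f'(x)\to\pm\infty$ as $x\to\pm\infty$. Then, for some $t_0>0$, all the
functions $\mu(\cdot,t)$ with $t\ge t_0$ are strictly convex.
\end{theorem}
\begin{proof}
Choose $A<a$ and $B>b$ with $f'(A)<\min_{[a,b]}f'$ and $f'(B)>\max_{[a,b]}f'$.
Since $f'$ increases strictly on $[A,a]$ and on $[b,B]$, we have
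$f'(A)<f'<f'(B)$ throughout $(A,B)$. Since it also increases strictly on
$(-\infty,A]$ and on $[B,\infty)$, we get $f'(u)<f'(v)$ for all $u<v$ that do
not both lie in $(A,B)$. If $t\ge t_0:=(B-A)/2$, then $x-t$ and $x+t$ never
both lie in $(A,B)$. Hence
$\mu_{xx}(x,t)=\big(f'(x+t)-f'(x-t)\big)/(2t)>0$ for every $x$.
\end{proof}

\section{The Trajectory Method}

Suppose that $\mu(\cdot,t_0)$ is convex, with minimizer $x_0$. The method
of~\cite{ABK} seeks a curve through $(x_0,t_0)$ on which $\mu_x(x(t),t)=0$.
Differentiating this relation leads to the initial value problem
\begin{equation} \label{ivp}
\dot x(t)=-\frac{\mu_{tx}(x(t),t)}{\mu_{xx}(x(t),t)}
\quad\mbox{for a.e. } t\in[0,t_0]\,,\qquad x(t_0)=x_0\,,
\end{equation}
and $x(0)$ is the candidate for a global minimizer of $f$.

As usual for an equation imposed almost everywhere, a {\em solution}
of~\eqref{ivp} is an absolutely continuous function on $[0,t_0]$, with
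$x(t_0)=x_0$, such that the denominator is nonzero and the equation holds for
almost every $t$. The method is {\em well-defined} if a starting pair
$(x_0,t_0)$ as above exists and \eqref{ivp} has exactly one solution.

\section{Quartic Polynomials}

Consider the monic depressed quartic polynomial
\begin{equation} \label{quartic}
f(x)=x^4+a_2\,x^2+a_1\,x+a_0\,.
\end{equation}

\subsection{The algorithm for quartic polynomials}

Over $[-t,t]$, the odd powers of $s$ have mean zero, while $s^2$ and $s^4$ have
means $t^2/3$ and $t^4/5$. So \eqref{steklov} becomes
\begin{equation} \label{mu}
\mu(x,t)=f(x)+2\,t^2x^2+\frac{a_2\,t^2}{3}+\frac{t^4}{5}\,.
\end{equation}
This formula extends $\mu$ to all real $t$, with $\mu(\cdot,0)=f$. Its
derivative in $x$ is
\begin{equation} \label{mux}
\mu_x(x,t)=4\,x^3+2\,(a_2+2\,t^2)\,x+a_1\,.
\end{equation}
For $a_2<0$, the method takes the following form \cite[Algorithm~2]{ABK}.

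\begin{algorithm} \label{algo} \
\begin{description}
\item[Step \boldmath{$1$}] Set $t_0=\sqrt{-a_2/2}$ and $x_0=-\sqrt[3]{a_1/4}$.
\item[Step \boldmath{$2$}] Solve \eqref{ivp}, which by \eqref{mux} is
\[
\dot x(t)=-\frac{4\,t\,x(t)}{6\,x(t)^2+2\,t^2+a_2}
\quad\mbox{for a.e. } t\in[0,t_0]\,,\qquad x(t_0)=x_0\,.
\]
\item[Step \boldmath{$3$}] Return $x(0)$.
\end{description}
\end{algorithm}

Step~1 gives a valid starting pair: $\mu_x(x,t_0)=4\,(x^3-x_0^3)$, so
$\mu(\cdot,t_0)$ is strictly convex and $x_0$ is its minimizer.

\subsection{Well-definedness and global optimality}

\begin{theorem}[Trajectory of Global Minimizers] \label{main}
Let $f$ be as in \eqref{quartic}, with $a_2<0$ and $a_1\neq0$. Then the problem
in Step~2 has exactly one solution $x(\cdot)$. It is smooth and, for every
$t\in[0,t_0]$, the point $x(t)$ is the unique global minimizer of
$\mu(\cdot,t)$ and satisfies $\mu_{xx}(x(t),t)>0$. In particular,
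Algorithm~\ref{algo} is well-defined and returns the global minimizer of $f$.
\end{theorem}
\begin{proof}
Replacing $x$ by $-x$ reverses the signs of $a_1$ and $x_0$ and preserves the
ODE. So we may assume that $a_1<0$, and hence $x_0>0$. For $x>0$, write
\eqref{mux} as
\begin{equation} \label{key}
\mu_x(x,t)=4\,x\,\big(h(x)+t^2\big)\,,\qquad
h(x):=x^2+\frac{a_2}{2}-\frac{|a_1|}{4\,x}\,.
\end{equation}
On $(0,\infty)$ we have $h'>0$, and $h$ runs from $-\infty$ to $+\infty$. Thus
$h$ has a smooth inverse $h^{-1}:\dR\to(0,\infty)$ and, for every $t$,
\begin{equation} \label{xi}
\xi(t):=h^{-1}(-t^2)\ \mbox{ is the only nonnegative zero of }\mu_x(\cdot,t)\,,
\end{equation}
the origin being excluded because $\mu_x(0,t)=a_1\neq0$.

\smallskip
{\em Optimality.} The monic quartic $\mu(\cdot,t)$ attains its minimum. Any
global minimizer $y$ is a zero of $\mu_x(\cdot,t)$, and it is nonnegative
because $0\le\mu(-y,t)-\mu(y,t)=2\,|a_1|\,y$. So $y=\xi(t)$ by \eqref{xi}. In
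particular, $\xi(t_0)=x_0$, and $\xi(0)$ is the unique global minimizer of $f$.

\smallskip
{\em Existence.} By \eqref{key}, $\mu_{xx}(\xi(t),t)=4\,\xi(t)\,h'(\xi(t))>0$.
Differentiating $\mu_x(\xi(t),t)=0$ and dividing by this quantity shows that
$\xi$ solves \eqref{ivp}.

\smallskip
{\em Uniqueness.} Let $x(\cdot)$ be any solution. The absolutely continuous
function $t\mapsto\mu_x(x(t),t)$ vanishes at $t_0$ and has derivative
$\mu_{xx}\,\dot x+\mu_{tx}=0$ almost everywhere, so it vanishes identically.
As $\mu_x(0,t)\neq0$, the continuous function $x(\cdot)$ has no zero, and so it
is positive, like $x_0$. By \eqref{xi}, it equals $\xi$.
\end{proof}

The same proof covers other starting pairs, as well as quartics that are not
depressed.

\begin{corollary}[General Monic Quartics] \label{general}
Let $g$ be a monic quartic polynomial with cubic coefficient $b_3$, and assume
that $g'(-b_3/4)\neq0$. Let $\mu$ be the Steklov function of $g$, take any
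$t_0>0$, and let $x_0$ be a global minimizer of $\mu(\cdot,t_0)$. Then
\eqref{ivp} has exactly one solution, and $x(0)$ is the unique global minimizer
of $g$.
\end{corollary}
\begin{proof}
Both \eqref{steklov} and \eqref{ivp} commute with translations in $x$. So we
may replace $g$ by $g(\cdot-b_3/4)$, which has the form \eqref{quartic} with
$a_1=g'(-b_3/4)\neq0$. The proof of Theorem~\ref{main} does not use the sign of
$a_2$. Of the starting pair, it needs only that $x_0$ minimizes
$\mu(\cdot,t_0)$, since the optimality step then gives $x_0=\xi(t_0)>0$ when
$a_1<0$.
\end{proof}

\begin{remark} \rm
The hypothesis $a_1\neq0$ cannot be removed from Theorem~\ref{main}. If $a_1=0$
and $a_2<0$, then $x_0=0$, and the three functions $0$ and
$\pm\sqrt{t_0^2-t^2}$ all solve the problem in Step~2. The first ends at a
local maximizer of $f$. The statement for arbitrary monic quartics in
\cite[Corollary~1]{ABK} should therefore be read with the symmetric case
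excluded, as it is in Corollary~\ref{general}. In that case the global
minimizers of $f$ are $\pm\sqrt{-a_2/2}$, and no trajectory is needed.
\end{remark}

\section{Conclusion}

We have obtained the convergence theorem of Ar{\i}kan, Burachik and Kaya from
the monotonicity of $f'(x)/x$ on a half-line. This yields a single smooth
branch of critical points on that half-line. Reflection puts the global
minimizer on the branch, and no solution of the ODE can leave it, because the
origin is never a critical point.

The argument depends on two features of a depressed quartic: its odd part is
linear, and averaging changes it only by a multiple of $x^2$ and a constant.
Both are lost for general polynomials of degree six or more, where the
experiments in~\cite{ABK} show that the method can fail.

\end{document}
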